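# The Limits of Target-Aware Adaptive Importance Sampling: Four Minimax Rates for Finite-Valued Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Target-aware adaptive importance sampling (TAAIS) estimates a posterior expectation from three averages of importance weights. It has been suggested that its mean squared error will often be of order $\log(N)/N^2$ when the proposal family contains the target. We determine what adaptation can achieve when proposals are unrestricted and the target is a bounded member of a known family, accessed by evaluation. Consider any nontrivial countable family with values in a common finite set, such as a family of events. We prove that the minimax error of the average weight, in the worst case over the reference distribution, has one of exactly four orders: $1/N$, $N^{-4/3}$, $\log(N)/N^2$ or $1/N^2$. Three combinatorial dimensions decide which. The order $N^{-4/3}$ already occurs for unions of two intervals under a known Gaussian posterior. Over countable families of $[0,1]$-valued targets whose level sets have VC dimension at most $k\le N$, the worst-case order is $k^{1/3}N^{-4/3}$. Reweighting the iterations improves this only to $k^{1/2}N^{-3/2}$, whereas adding a constant to the target gives $\mathcal O(k\log(N)/N^2)$. Splitting a target function at zero can therefore cost a polynomial factor that no adaptation scheme recovers.

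**Keywords:** Bayesian inference, adaptive importance sampling, minimax lower bounds, VC dimension, star number

## 1. Introduction

Importance sampling can integrate a nonnegative function with zero variance, given the right proposal. Rainforth et al. (2020) brought this property to Bayesian inference by writing a posterior expectation in terms of three nonnegative integrals, each with its own proposal. In their adaptive method, TAAIS, the proposals are learned while sampling, and each integral is estimated by the average of its weights.

Their convergence theorem is conditional. If the $n$th weight has variance $\mathcal O(n^{-a})$, the leading term of the mean squared error (MSE) is $\mathcal O(N^{-1-a})$ for $a<1$, $\mathcal O(\log(N)/N^2)$ for $a=1$, and $\mathcal O(N^{-2})$ for $a>1$. They expect $a=1$ to be common when the proposal family contains the target, and observe it in a Gaussian model. This leaves a basic question: for a given family of targets, which rate does the best adaptation scheme achieve?

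We answer this question for countable families whose members take values in a common finite set. These include the indicators used to compute posterior probabilities. We allow arbitrary proposals and unlimited computation, count target evaluations, and take the worst case over the reference distribution. Apart from trivial families, exactly four rates occur:
$$
\frac1N,\qquad \frac1{N^{4/3}},\qquad \frac{\log N}{N^2},\qquad \frac1{N^2}.
$$
In particular, a family that admits any uniform exponent $a>1/3$ admits $a=1$. For the tail events that Rainforth et al. use as a test problem, the worst-case rate is $\log(N)/N^2$ in one dimension and $N^{-4/3}$ in every higher dimension.

The rate $N^{-4/3}$ also matters outside this classification. It is the exact worst-case rate for countable families of bounded real-valued targets whose level sets have bounded VC dimension. Nor is it caused by letting the target depend on $N$. We construct a family of VC dimension one in which every sampler has a fixed target that prevents any $a>1/3$.

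Finally, we compare two repairs for these families. Reweighting the iterations, which includes discarding a pilot run, gives the worst-case rate $N^{-3/2}$. Adding a constant to the target gives $\mathcal O(\log(N)/N^2)$. The point at which the target function is split into positive and negative parts can thus determine the convergence rate.

The paper is organized as follows. Section 2 defines the problem. Section 3 gives the classification and discusses related work. Section 4 treats real-valued targets and fixed targets, and Section 5 treats the two repairs. The longer proofs are in Appendix A.

## 2. Background

### 2.1. Problem Setting

Let $P$ be a known probability measure on a standard Borel space $\mathcal X$, and write $Ph=\int h\,dP$. A *target* is a measurable function $g:\mathcal X\to[0,1]$, and its *support* is $\{g>0\}$. We wish to estimate $Z=Pg$. We know a family $\mathcal G$ containing $g$, and learn more only by evaluating $g$.

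In the Bayesian setting, $P$ is the prior, $L$ is the likelihood and $f$ is the function of interest, scaled so that $0\le L\le1$ and $|f|\le1$. With $f^\pm=\max(\pm f,0)$, the posterior expectation is
$$
\mu=\frac{E_1^+-E_1^-}{E_2},\qquad E_1^\pm=P(Lf^\pm),\qquad E_2=PL>0. \tag{1}
$$
TAAIS estimates the three integrals by independent adaptive runs and substitutes the results into (1).

If $L=1$ and $f\ge0$, then $P$ is the posterior and only $E_1^+$ is unknown. An independent, positive, unbiased estimate $\hat E_2$ can only increase the MSE here, because $\mathbb E[\hat E_2^{-2}]\ge1$. Lower bounds for a single run are therefore lower bounds for TAAIS, even when the posterior is known exactly.

### 2.2. Adaptive Importance Sampling

At step $n$, a *sampler* chooses a probability density $q_n$ with respect to $P$. It draws $x_n\sim q_n$, observes $g(x_n)$ and forms the weight $w_n=g(x_n)/q_n(x_n)$. The choice of $q_n$ may depend measurably on earlier draws, their values and independent random numbers. We write $\mathcal F_{n-1}$ for this history. The sampler may also depend on $P$, $\mathcal G$ and the budget $N$.

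Proposals must be *valid*: for every $g\in\mathcal G$, almost surely $P(g>0,\,q_n=0)=0$. The estimate is $\hat Z=N^{-1}\sum_{n\le N}w_n$. This is the weighting in Equations 16 and 17 of Rainforth et al. (2020), and it includes sampling in batches. It excludes schemes that recompute old weights using later proposals (Cornuet et al., 2012).

Define
$$
V(g,q)=\int\frac{g^2}{q}\,dP-Z^2,
$$
where $0/0=0$, so that $V=\infty$ for an invalid proposal. The variables $w_n-Z$ are martingale differences. Hence
$$
N^2\,\mathbb E[(\hat Z-Z)^2]=\sum_{n=1}^N\operatorname{Var}[w_n]=\sum_{n=1}^N\mathbb E[V(g,q_n)]. \tag{2}
$$
This also holds when the terms are infinite, since a martingale with a square-integrable final value has square-integrable increments.

The quantities we study are the minimax errors
$$
R_N(\mathcal G,P)=\inf_{\text{samplers}}\ \sup_{g\in\mathcal G}\mathbb E[(\hat Z-Z)^2],\qquad R_N(\mathcal G)=\sup_P R_N(\mathcal G,P).
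$$
Every density is an admissible proposal, so the zero-variance proposal is always available. We do not charge for constructing, normalizing or sampling from proposals. This strengthens the lower bounds, but means that the upper bounds concern evaluations rather than running time.

## 3. The Four Rates

### 3.1. The Problem with Zeros

We first describe the obstruction informally. Suppose that $g=1$ on a known region of probability $1/2$. The rest of the space consists of $m$ equally likely cells, and $g$ is one on a single unknown cell and zero on the others.

Let the proposal spread mass $\delta$ over the cells. Draws in empty cells have weight zero and contribute about $\delta$ to the variance. The active cell is hit with probability $\delta/m$ and gives a weight of order $1/\delta$, contributing about $1/(m\delta)$. Until that cell is found, the variance is therefore at least of order $m^{-1/2}$.

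Finding the cell takes about $m$ weights equal to zero, each of which adds a constant to the sum in (2). That sum is thus at least of order $\min(m,N/\sqrt m)$, which equals $N^{2/3}$ when $m=N^{2/3}$. The known region is essential: it keeps $Z$ away from zero, which is what makes a zero weight expensive.

### 3.2. The Classification

Let $\mathcal A$ be a family of sets. We use three measures of its complexity, each of which may be infinite.

- Its *VC dimension* is the largest size of a set of points on which $\mathcal A$ picks out every subset.
- Its *threshold dimension* is the largest length of a *ladder*: points $z_1,\dots,z_m$ and sets $A_1,\dots,A_m\in\mathcal A$ with $z_i\in A_j$ if and only if $i\le j$.
- Its *anchored star number* is the largest size $m$ of an *anchored star*: distinct points $z_0,\dots,z_m$ and sets $A_1,\dots,A_m\in\mathcal A$ with $A_i\cap\{z_0,\dots,z_m\}=\{z_0,z_i\}$.

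An anchored star is the configuration of Section 3.1, with $z_0$ as the known region.

For $v\in[0,1)$, let $\mathcal G_v=\{\{g>v\}:g\in\mathcal G\}$. We write $d$ and $t$ for the suprema over $v$ of the VC and threshold dimensions of $\mathcal G_v$. We write $s$ for the anchored star number of the family of supports $\mathcal G_0$. Note that $d\le t$.

**Theorem 1** *Let $\mathcal G$ be a countable family of targets with values in a common finite set, containing two linearly independent members. Then, for $N\ge2$,*
$$
R_N(\mathcal G)\asymp
\begin{cases}
1/N, & d=\infty,\\
N^{-4/3}, & d<\infty,\ s=\infty,\\
\log(N)/N^2, & d<\infty,\ s<\infty,\ t=\infty,\\
1/N^2, & s<\infty,\ t<\infty,
\end{cases}
$$
*where the implied constants depend only on $\mathcal G$.*

**Proof** See Appendix A.5. ■

Countability is used only to ensure that the samplers in the upper bounds are measurable.

The theorem also tells us when the hypothesis of Rainforth et al. (2020, Theorem 4) can be met uniformly. Call $a>0$ *attainable* if there is a constant $C$ such that, for every $P$, some sampler has $\operatorname{Var}[w_n]\le Cn^{-a}$ for all $n$ and all $g\in\mathcal G$.

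**Corollary 2** *Let $\mathcal G$ be as in Theorem 1. If $d=\infty$, no exponent is attainable. If $d<\infty$ and $s=\infty$, the attainable exponents are exactly those with $a\le1/3$. If $d,s<\infty$, then $a=1$ is attainable.*

**Proof** The negative statements follow from (2) and Theorem 1. The positive statements are parts (a) and (b) of Proposition 9 in Appendix A.2. ■

### 3.3. Examples

Table 1 lists some families of events, with parameters restricted to a countable dense set.

| Events | $d$ | $s$ | $t$ | $R_N(\mathcal G)$ |
|---|---|---|---|---|
| Singletons $\{i\}$, $i=1,2,\dots$ | $1$ | $0$ | $1$ | $1/N^2$ |
| Half-lines $\{x>\theta\}$ | $1$ | $1$ | $\infty$ | $\log(N)/N^2$ |
| Intervals | $2$ | $2$ | $\infty$ | $\log(N)/N^2$ |
| Pairs $\{0,i\}$, $i=1,2,\dots$ | $1$ | $\infty$ | $2$ | $N^{-4/3}$ |
| Unions of two intervals | $4$ | $\infty$ | $\infty$ | $N^{-4/3}$ |
| Orthants in $\mathbb R^D$, $D\ge2$ | $D$ | $\infty$ | $\infty$ | $N^{-4/3}$ |
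| Convex polygons | $\infty$ | $\infty$ | $\infty$ | $1/N$ |

Table 1: Minimax orders for estimating the probability of an event.

The orthants $\{x:x_l>\theta_l\text{ for all }l\}$ are the tail events of Rainforth et al. (2020, Section 5.3.1). In the plane, an anchored star is given by $z_0=(m,0)$, $z_i=(i,-i)$ and the corners $(i-\frac12,-i-\frac12)$. The hard distribution for orthants depends on $N$, and we make no claim about orthants under a fixed Gaussian. For half-lines and for unions of two intervals, the lower bounds hold under every atomless distribution on $\mathbb R$ when the endpoints include its rational quantiles (Lemma 12 and Theorem 3).

### 3.4. Related Work

Rates faster than $1/N$ are known for particular adaptive schemes. Zhang (1996) and Neddermeyer (2009) obtain them for nonparametric proposals, and Kollman et al. (1999) obtain exponential convergence for certain Markov chain problems. Portier and Delyon (2018) give a general asymptotic theory. Owen and Zhou (2020) study how to combine iterations whose variances are assumed to decay polynomially. Owen (2025) gives another zero-variance construction for posterior expectations. Aeckerle-Willems et al. (2026) prove error bounds, including a lower bound, for kernel density proposals. We are not aware of an earlier classification of the rates achievable over all adaptation schemes.

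The need to explore in adaptive importance sampling was emphasized by Lu et al. (2018), who prove regret upper bounds for a fixed partition. The danger of missing part of an event is also well known in rare-event simulation (e.g., Arief et al., 2021). Cube-root trade-offs appear in upper bounds for bandit variance reduction (Borsos et al., 2018), in two-stage sampling of stochastic simulators (Chen and Choe, 2019), and in partial monitoring (Bartók et al., 2014).

The closest results in form come from learning with one-sided feedback. Raman et al. (2024) find three possible rates for apple tasting. Devale et al. (2026) find four regimes for its self-directed version: bounded, unbounded but at most logarithmic, about $\sqrt n$, and linear. Their loss counts mistakes, and their classes differ from ours. Singletons are in their $\sqrt n$ class but have bounded cumulative variance here. Half-lines are in their bounded class but have logarithmic cumulative variance here.

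Several of our tools are borrowed. The anchored star number is a variant of the star number of Hanneke and Yang (2015) and its centered versions (Hanneke, 2024). Our samplers combine defensive mixtures (Hesterberg, 1995), one-inclusion prediction (Haussler et al., 1994) and the idea of the closure algorithm (Helmbold et al., 1990). The Ramsey argument in Proposition 9(c) follows Li et al. (2022). The $1/N$ lower bound uses the classical averaging argument of Bakhvalov (1959).

## 4. Real-Valued Targets and Fixed Targets

### 4.1. Optimal Dependence on the Dimension

Without the assumption of finitely many values, we can still identify the worst case up to an absolute constant.

**Theorem 3** *Let $1\le k\le N$. Every countable family of targets with $d\le k$ satisfies*
$$
R_N(\mathcal G)\le18\,k^{1/3}N^{-4/3}.
$$
*Conversely, for every atomless $P$ on $\mathbb R$, there is a finite family with $d=k$, consisting of indicators of unions of at most $k+1$ intervals, such that*
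$$
R_N(\mathcal G,P)\ge\tfrac1{64}\,k^{1/3}N^{-4/3}.
$$

**Proof** See Appendix A.6. ■

The upper bound carries over to the complete estimator with an unknown likelihood.

**Corollary 4** *Suppose that $Lf^+$, $Lf^-$ and $L$ belong to known countable families with $d\le k$, where $1\le k\le N$. There are three independent samplers, each using $N$ evaluations, for which the TAAIS estimate $\hat\mu$, clipped to $[-1,1]$ and set to zero if $\hat E_2=0$, satisfies*
$$
\mathbb E[(\hat\mu-\mu)^2]\le400\,E_2^{-2}\,k^{1/3}N^{-4/3}.
$$

**Proof** Use the sampler of Proposition 9(a), which gives the upper bound in Theorem 3. Let $\Delta^+,\Delta^-,\Delta_2$ be the three errors. Clipping ensures that $\hat E_2|\hat\mu-\mu|\le|\Delta^+-\Delta^--\mu\Delta_2|$ and $|\hat\mu-\mu|\le2$. Therefore
$$
E_2|\hat\mu-\mu|\le|\Delta^+-\Delta^-|+3|\Delta_2|.
$$
The right side has mean square at most $2(2+9)\cdot18\,k^{1/3}N^{-4/3}$. ■

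### 4.2. A Fixed Target

In a minimax bound the hard target may change with $N$, whereas the theorem of Rainforth et al. concerns one target and lets the constants depend on it. This freedom does not improve the exponent in general.

**Theorem 5** *Let $P$ be atomless on $\mathbb R$, and let $\eta_N>0$ tend to zero. There is a family of events of VC dimension one with the following property. For every choice of samplers, one for each $N$, some fixed event in the family satisfies*
$$
\limsup_{N\to\infty}\frac{\mathbb E[(\hat Z-Z)^2]}{\eta_N\,N^{-4/3}}=\infty.
$$

**Proof** See Appendix A.7. ■

Take $\eta_N=1/\log(N+1)$. By (2), every sampler then has a target in this family for which $\operatorname{Var}[w_n]=\mathcal O(n^{-a})$ fails for all $a>1/3$.

## 5. Modifying the Estimator

### 5.1. Reweighting the Iterations

One might attribute these lower bounds to the equal influence of early and late draws. Consider instead $\sum_n\lambda_nw_n$, where $\lambda_n\ge0$ is chosen before $x_n$ is drawn and $\sum_n\lambda_n=1$. We require $q_n$ to be valid only when $\lambda_n>0$. This covers discarded pilot runs and the square root rule of Owen and Zhou (2020). Let $R_N^\lambda$ be the minimax error when the coefficients are also optimized.

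**Theorem 6** *Theorem 3 holds for $R^\lambda_N$ with the upper bound $24\,k^{1/2}N^{-3/2}$ and the lower bound $\frac1{96}k^{1/2}N^{-3/2}$. For a family as in Theorem 1,*
$$
R_N^\lambda(\mathcal G)=
\begin{cases}
\Theta(1/N), & d=\infty,\\
\Theta(N^{-3/2}), & d<\infty,\ s=\infty,\\
\mathcal O(N^{-2}), & d<\infty,\ s<\infty.
\end{cases}
$$

**Proof** See Appendix A.6. ■

### 5.2. Shifting the Target

A second repair is to sample for the target $(1+g)/2$ and report $2\hat Z-1$. Where $g$ vanishes, the new target is positive. Draws can then search that region while still having nearly the correct weight.

**Theorem 7** *Let $\mathcal G$ be a countable family of targets with $d<\infty$. For every $P$, there is a sampler for the shifted targets whose equally weighted estimate satisfies, for all $g\in\mathcal G$,*
$$
\mathbb E[(2\hat Z-1-Pg)^2]\le\frac{16(d+1)(1+\log N)}{N^2}.
$$

**Proof** The shifted family has the same $d$, takes values in $[1/2,1]$, and has $s\le1$. Proposition 9(b) gives $\operatorname{Var}[w_n]\le4(d+1)/n$. Now use (2) and multiply by four. ■

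When the posterior is known and $0\le f\le1$, this modification amounts to splitting $f$ at $-1$ instead of $0$. That option is due to Owen and Zhou (2000) and is mentioned in a footnote by Rainforth et al. (2020). Theorems 6 and 7 show that it can beat every reweighting of the unshifted estimator by a polynomial factor.

## 6. Conclusions

For nontrivial countable families with a common finite range, we have determined the best worst-case rate of the estimator underlying TAAIS. The uniform bound $\mathcal O(\log(N)/N^2)$ is achievable exactly when the level sets have finite VC dimension and the supports have finite anchored star number. If only the first condition holds, the best rate is $N^{-4/3}$, even though the zero-variance proposal is available. The loss comes from the form of the estimator, since a constant shift removes it.

We have not classified individual real-valued families, or the rates under each fixed reference distribution. Making the samplers computationally efficient also remains open.

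## Appendix A. Proofs

### A.1. Preliminaries

Besides Ramsey's theorem and Baire's theorem, we use three published results.

**(F1)** Let a family of sets have VC dimension at most $d$. There is a rule that maps $j$ labeled points to a function $\phi:\mathcal X\to[0,1]$ with the following property. If the points are i.i.d. from any $P$ and labeled by a member $A$, then $\mathbb E\,P|\phi-\mathbf 1_A|\le d/(j+1)$ (Haussler et al., 1994).

**(F2)** A family of finite threshold dimension has finite Littlestone dimension $\ell$. This is due to Shelah and Hodges; see Alon et al. (2019, Theorem 3). It then has a deterministic online predictor that makes at most $\ell$ mistakes on any sequence labeled by a member (Littlestone, 1988).

**(F3)** The Natarajan dimension of a family of functions is the largest number of points $z_i$, with values $\alpha_i\ne\beta_i$, on which every choice between $\alpha_i$ and $\beta_i$ is realized. A family of functions from $m$ points to a finite set $W$ with Natarajan dimension $D$ has at most $m^D|W|^{2D}$ members (Natarajan, 1989).

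Apply (F1) to each $\mathcal G_v$ and set $\hat g=\int_0^1\phi_v\,dv$. Since $g=\int_0^1\mathbf 1\{g>v\}\,dv$, a sample of $j$ i.i.d. evaluations gives a $[0,1]$-valued estimate with
$$
\mathbb E\,P|\hat g-g|\le\frac d{j+1}. \tag{3}
$$

Suppose that $h\ge0$ is positive on the support of $g$, and that $0<H=Ph<\infty$. Bounding the variance of the weight by its mean square about $H$ gives
$$
V(g,h/H)\le H\int_{h>0}\frac{(g-h)^2}h\,dP. \tag{4}
$$
In particular, if $h=\hat g+\delta$ with $0<\delta\le1$, then $H\le2$ and
$$
V(g,h/H)\le4\left(\frac{P|\hat g-g|}\delta+\delta\right). \tag{5}
$$

### A.2. Three Samplers

We first extract an i.i.d. sample from an adaptive run.

**Lemma 8** *Let $\rho_1\ge\rho_2\ge\cdots$ be deterministic numbers in $(0,1]$. Suppose that at step $n$ the sampler knows a set $B_n\supseteq\{g>0\}$ on which $q_n\ge\rho_n$. Without further evaluations, it can keep records $(y,g(y))$ such that, given their number $K_n$ before step $n$, the recorded points are i.i.d. from $P$. Moreover,*
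$$
\mathbb E\left[\frac1{K_n+1}\right]\le\frac1{n\rho_n}.
$$

**Proof** Record $x_n$ with probability $\rho_n\mathbf 1_{B_n}(x_n)/q_n(x_n)$. If it is not recorded and $P(B_n^c)>0$, then with probability $\rho_nP(B_n^c)/(1-\rho_nP(B_n))$ record a fresh draw from $P(\cdot\mid B_n^c)$. Its value is known to be zero.

Given the past, step $n$ records a point with probability $\rho_n$, and that point has law $P$. This conditional law is deterministic, so the outcomes of different steps are independent. Finally, $K_n$ stochastically dominates $K\sim\operatorname{Bin}(n-1,\rho_n)$, and $\mathbb E[1/(K+1)]=(1-(1-\rho_n)^n)/(n\rho_n)$. ■

**Proposition 9** *Let $\mathcal G$ be countable. For every $P$, there are samplers, independent of $N$, with the following guarantees for all $g\in\mathcal G$.*

*(a) If $d\le k$ and $k\ge1$, then $\operatorname{Var}[w_n]\le12(k/n)^{1/3}$.*

*(b) If $d,s<\infty$ and all values lie in $\{0\}\cup[\omega,1]$ with $0<\omega\le1$, then $\operatorname{Var}[w_n]\le(1+d/\omega+s)/(\omega n)$.*

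*(c) If $s,t<\infty$ and all values lie in a finite set, then $\sum_{n\ge1}\operatorname{Var}[w_n]\le C$, where $C$ depends only on $\mathcal G$.*

**Proof** (a) Let $\delta_n=\min(1,(k/n)^{1/3})$. Compute $\hat g$ from the records and take $q_n\propto\hat g+\delta_n$. Lemma 8 applies with $B_n=\mathcal X$ and $\rho_n=\delta_n/2$. For $n\ge k$, equations (3) and (5) give
$$
\operatorname{Var}[w_n]\le4\left(\frac{2k}{n\delta_n^2}+\delta_n\right)=12\delta_n.
$$
For $n<k$, equation (5) gives the bound $8$.

(b) While no record has a positive value, take $q_n=1$ and $B_n=\mathcal X$. Afterwards, let $B_n$ be the union of the supports of all members of $\mathcal G$ that agree with the records, and take
$$
q_n\propto h_n=\mathbf 1_{B_n}\max(\hat g,\omega). \tag{6}
$$
This proposal is valid. Since $Ph_n\le1$, Lemma 8 applies with $\rho_n=\omega$.

Put $\nu=P(g>0)$. If $\nu=0$, all weights vanish almost surely, so assume $\nu>0$. Let $I$ indicate that some record is positive. We have $V(g,1)\le\nu$. For the proposal (6), the integrand in (4) is at most $|g-\hat g|/\omega$ where $g>0$, and at most one on $B_n\cap\{g=0\}$. Hence
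$$
V(g,q_n)\le(1-I)\nu+\frac{P|g-\hat g|}\omega+I\,P(B_n\cap\{g=0\}). \tag{7}
$$
Condition on $K_n=j$. The first term has mean $\nu(1-\nu)^j\le1/(j+1)$, and the second has mean at most $d/(\omega(j+1))$.

For the third term, take $y_1,\dots,y_{j+1}$ i.i.d. from $P$. Call an index $i$ *exposed* if the following all hold:

- $g(y_i)=0$;
- $g$ is positive at one of the other points;
- some member of $\mathcal G$ agrees with $g$ at all the other points and is positive at $y_i$.

The exposed points are distinct. Together with any sample point where $g>0$, they form an anchored star. At most $s$ indices are therefore exposed. The mean of the third term is the probability that $j+1$ is exposed, which is at most $s/(j+1)$ by exchangeability. Averaging (7) over $K_n$ proves (b).

(c) Let $0=v_0<v_1<\dots<v_r$ include all possible values, and put $\omega=v_1$. For each $j<r$, run the predictor of (F2) for $\mathcal G_{v_j}$ on all the evaluations. Let $\phi_j$ be its current prediction, and set $\hat g=\sum_{j<r}(v_{j+1}-v_j)\phi_j$. Then $\hat g(x_n)\ne g(x_n)$ at no more than $r\ell$ steps, where $\ell$ is the largest of the mistake bounds.

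Use $q_n=1$ until a point $z_0$ with $g(z_0)>0$ is drawn. This phase contributes at most $\sum_n\nu(1-\nu)^{n-1}\le1$ to the total variance. Afterwards use (6), with $B_n$ now defined from all the evaluations. By (4),
$$
V(g,q_n)\le\omega^{-2}\Pr\big(h_n(x_n)\ne g(x_n)\mid\mathcal F_{n-1}\big).
$$
It remains to bound the number of these disagreements. One with $g(x_n)>0$ implies $\hat g(x_n)\ne g(x_n)$, so there are at most $r\ell$ of that kind.

Let $z_1,\dots,z_m$ be the successive draws after $z_0$ at which $g=0$. By the definition of $B_n$, there are supports $A_i\in\mathcal G_0$ that contain $z_0$ and $z_i$ but none of $z_1,\dots,z_{i-1}$. Color a pair $i<j$ red if $z_j\in A_i$, and blue otherwise. A blue clique is an anchored star, and a red clique read backwards is a ladder. Hence $m$ is smaller than the Ramsey number for a blue clique of size $s+1$ or a red clique of size $t+1$. ■

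### A.3. Lower Bounds from Stars

**Lemma 10** *Let $k\ge1$ and $u\ge2$ be integers, and put $m=2u^2$. Let $\psi_0$ and $\psi_{b,i}$, for $b\le k$ and $i\le m$, be targets with disjoint supports, with $P\psi_0=\zeta>0$ and $P\psi_{b,i}=\varepsilon>0$. Suppose that $\mathcal G$ contains, up to $P$-null sets, every function*
$$
g_J=\psi_0+\sum_{b=1}^k\psi_{b,J_b},\qquad J\in\{1,\dots,m\}^k.
$$
*Then*
$$
N^2R_N(\mathcal G,P)\ge\frac{k\zeta u}4\min(\zeta u,N\varepsilon). \tag{8}
$$
*If $ku^2\ge4N$, then also*
$$
N R^\lambda_N(\mathcal G,P)\ge\frac{k\zeta\varepsilon u}4. \tag{9}
$$

**Proof** Fix a sampler and draw $J$ uniformly. Always $Z=\zeta+k\varepsilon$. Call the support of $\psi_{b,i}$ a *cell* of block $b$, and call it *active* if $i=J_b$.

*The variance at one step.* A draw in a cell reveals exactly whether that cell is active, and proposals depend on $J$ only through the history. Given the first $n$ steps, each $J_b$ is therefore uniform on the indices not yet ruled out. Let $r_b(n)$ be their number, which is nonincreasing in $n$. Since the supports are disjoint,
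$$
P\sqrt{\mathbb E[g_J^2\mid\mathcal F_{n-1}]}=\zeta+\varepsilon\sum_b\sqrt{r_b(n-1)}.
$$
The Cauchy–Schwarz inequality gives $P(F/q)\ge(P\sqrt F)^2$ for every $F\ge0$ and every density $q$. Consequently,
$$
\begin{aligned}
\mathbb E[V(g_J,q_n)\mid\mathcal F_{n-1}]
&\ge\Big(\zeta+\varepsilon\sum_b\sqrt{r_b(n-1)}\Big)^2-(\zeta+k\varepsilon)^2\\
&\ge2\zeta\varepsilon\sum_b\big(\sqrt{r_b(n-1)}-1\big)\ \ge\ \zeta\varepsilon u\,Y,
\end{aligned} \tag{10}
$$
where $Y$ is the number of blocks with $r_b(N)>u^2$. The last inequality holds pathwise, because $u-1\ge u/2$.

*The cost of searching.* Let $X$ be the number of blocks in which at least $u^2$ distinct inactive cells are visited. We claim that
$$
\mathbb EX+\mathbb EY\ge k/2. \tag{11}
$$
Fix a block $b$, the other coordinates of $J$, and all random numbers, including those used to generate the draws. Until it hits the active cell of block $b$, the run agrees with a run in which that block returns only zeros. The first $u^2$ distinct cells of the block visited by the latter run (or all those visited, if fewer) do not depend on $J_b$.

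With probability at least $1/2$, the active cell is therefore not among the first $u^2$ cells of the block visited in the actual run. On this event, either at least $u^2$ inactive cells are visited, or the active cell is never found and $r_b(N)>u^2$. Summing over $b$ proves (11).

*Conclusion.* Let $S=\sum_n\mathbb E[(w_n-Z)^2]$. A draw in an inactive cell has weight zero, so $S\ge\zeta^2u^2\,\mathbb EX$. By (10), also $S\ge N\zeta\varepsilon u\,\mathbb EY$. One of $\mathbb EX$ and $\mathbb EY$ is at least $k/4$, so (8) follows from (2).

For the reweighted estimate, the martingale argument for (2) shows that the MSE is $\sum_n\mathbb E[\lambda_n^2V(g_J,q_n)]$, with $0\cdot\infty=0$. Since $\lambda_n$ is $\mathcal F_{n-1}$-measurable and $\sum_n\lambda_n^2\ge1/N$, equation (10) bounds this below by $\zeta\varepsilon u\,\mathbb EY/N$. If $ku^2\ge4N$, then $X\le N/u^2\le k/4$. Hence $\mathbb EY\ge k/4$, which proves (9). ■

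We record two choices of parameters. Let $k\le N$, $\zeta\ge\omega/2$ and $\varepsilon\ge\omega/(4ku^2)$.

For $\tau=(N/k)^{1/3}$ and $u=\lfloor\tau\rfloor+1\in[\tau,2\tau]$, equation (8) gives
$$
R_N(\mathcal G,P)\ge\frac{\omega^2}{N^2}\min\left(\frac{ku^2}{16},\frac N{32u}\right)\ge\frac{\omega^2}{64}\,k^{1/3}N^{-4/3}. \tag{12}
$$
For $u=\lceil2\sqrt{N/k}\,\rceil\le3\sqrt{N/k}$, equation (9) gives
$$
R_N^\lambda(\mathcal G,P)\ge\frac{\omega^2}{32Nu}\ge\frac{\omega^2}{96}\,k^{1/2}N^{-3/2}. \tag{13}
$$

### A.4. Lower Bounds from Ladders

**Lemma 11** *Let $g,g'$ be targets with positive integrals $Z,Z'$. For every density $q$,*
$$
V(g,q)+V(g',q)\ge\frac{\min(Z,Z')^2}2\int\Big(\sqrt{g/Z}-\sqrt{g'/Z'}\Big)^2dP.
$$

**Proof** We may assume that $q$ is valid for both targets. Then
$$
\frac{V(g,q)}{Z^2}=\int\frac{(g/Z-q)^2}q\,dP\ge\int\big(\sqrt{g/Z}-\sqrt q\big)^2dP.
$$
Combine this with the same inequality for $g'$, using $x^2+y^2\ge(x-y)^2/2$. ■

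**Lemma 12** *Let $0\le\beta<\alpha\le1$. Let $C_0,\dots,C_N$ be disjoint, with $P(C_0)=1/2$ and $P(C_i)=1/(2N)$ for $i\ge1$. Suppose that $\mathcal G$ contains $g_0,\dots,g_N$, where, up to $P$-null sets, $g_j$ equals $\alpha$ on $C_i$ for $i\le j$ and $\beta$ on $C_i$ for $i>j$. Then*
$$
N^2R_N(\mathcal G,P)\ge c\log(N+1),
$$
*where $c>0$ depends only on $\alpha$ and $\beta$.*

**Proof** Fix a sampler, draw $J$ uniformly from $\{0,\dots,N\}$, and let $S=N^2\,\mathbb E[(\hat Z-Z_J)^2]$. Here
$$
Z_j=\frac{\alpha+\beta}2+\frac{j(\alpha-\beta)}{2N}\in\left[\frac{\alpha+\beta}2,\ \alpha\right].
$$
After $n$ steps, $J$ is conditionally uniform on $r_n$ consecutive integers. Let $U_n$ be the union of the $r_n-1$ cells whose values remain undetermined. Put $V_n=\mathbb E[V(g_J,q_n)\mid\mathcal F_{n-1}]$, so that $S=\sum_n\mathbb EV_n$.

*Informative draws cost variance.* Let $\kappa=(1-\sqrt{2\beta/(\alpha+\beta)})^2\in(0,1]$. If $j<i\le j'$, then on $C_i$ we have $g_{j'}/Z_{j'}\ge1$ and $g_j/Z_j\le2\beta/(\alpha+\beta)$. Lemma 11 gives
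$$
V(g_j,q)+V(g_{j'},q)\ge\frac{\alpha^2\kappa\,|j-j'|}{16N}.
$$
Two independent uniform points among $r$ consecutive integers have mean distance $(r^2-1)/(3r)\ge(r-1)/3$. Averaging over $j$ and $j'$ therefore gives
$$
P(U_{n-1})\le\frac{48V_n}{\alpha^2\kappa}.
$$
If $q_n(x_n)\ge4$, then $w_n\le\alpha/4$ while $Z_J\ge\alpha/2$. This event thus has conditional probability at most $16V_n/\alpha^2$. It follows that
$$
\Pr(x_n\in U_{n-1}\mid\mathcal F_{n-1})\le\frac{16V_n}{\alpha^2}+4P(U_{n-1})\le\frac{208V_n}{\alpha^2\kappa}.
$$

A draw outside $U_{n-1}$ leaves $r_n=r_{n-1}$. A draw inside it has two possible answers. The expected decrease in $\log_2r_n$ is then the entropy of the answer, which is at most one. Hence
$$
\mathbb E\log_2r_N\ge\log_2(N+1)-\frac{208S}{\alpha^2\kappa}. \tag{14}
$$

*Accuracy requires informative draws.* The MSE is at least the expected conditional variance of $Z_J$, so $S\ge(\alpha-\beta)^2\,\mathbb E[r_N^2-1]/48$. By Jensen's inequality,
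$$
\mathbb E\log_2r_N\le\frac12\log_2\left(1+\frac{48S}{(\alpha-\beta)^2}\right)\le\frac{48S}{(\alpha-\beta)^2}.
$$
Together with (14), this proves the lemma. ■

### A.5. Proof of Theorem 1

**Proof** The proposal $q_n=1$ gives $R_N\le1/(4N)$. The other upper bounds follow from Proposition 9 and (2). For the lower bounds, let $W$ be the finite set of values, $\omega$ its least positive element, and $\Delta$ the least gap between two of its elements.

*The case $d=\infty$.* For every $m$, the family has at least $2^m$ restrictions to some set of $m$ points. By (F3), its Natarajan dimension is infinite. Choose $2N$ points on which all choices between two values are realized. Let $P$ be uniform on them, and make these choices by independent fair coins.

At least $N$ points remain unevaluated, and their coins remain independent and fair given the history. The conditional variance of $Z$ is therefore at least $N\Delta^2/(4(2N)^2)=\Delta^2/(16N)$. This bounds the MSE of any estimator.

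*The case $s=\infty$.* Each member $g_i$ of an anchored star determines a pair $(g_i(z_0),g_i(z_i))$ of positive values. By the pigeonhole principle, there are anchored stars of every size $m=2u^2$ on which this pair is constant. Give mass $1/2$ to $z_0$ and mass $1/(2m)$ to each other point. Lemma 10 applies with $k=1$, $\zeta\ge\omega/2$ and $\varepsilon\ge\omega/(4u^2)$. Equation (12) gives the bound.

*The case $t=\infty$.* There are only finitely many distinct families $\mathcal G_v$, so one of them has arbitrarily long ladders. In such a ladder, $g_j(z_i)>v$ exactly when $i\le j$. Color each pair $i<j$ by $(g_j(z_i),g_i(z_j))\in W^2$. Ramsey's theorem gives $2N+2$ indices whose pairs all have one color $(\alpha,\beta)$, with $\alpha>v\ge\beta$.

Relabel these indices as $0,\dots,2N+1$. The points $z_{2i}$ and targets $g_{2j+1}$ satisfy the hypotheses of Lemma 12, with $C_i=\{z_{2i}\}$ and the masses specified there. There are finitely many possible colors, so the constant is uniform in $N$.

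*The remaining case.* Two linearly independent members of $\mathcal G$ are linearly independent on some pair of points. Let $P$ be uniform on that pair. By Lemma 11, the sum of their variances at the first step is bounded below by a positive constant, whatever $q_1$ is. Equation (2) gives $R_N\ge c/N^2$. ■

### A.6. Proofs of Theorems 3 and 6

**Proof** The upper bound in Theorem 3 follows from Proposition 9(a), equation (2) and $\sum_{n\le N}n^{-1/3}\le\frac32N^{2/3}$.

For the upper bound in Theorem 6, first draw $\lfloor N/2\rfloor$ points from $P$ and give them coefficient zero. By (3), they yield $\hat g$ with $\mathbb E\,P|\hat g-g|\le2k/N$. Draw the remaining points from $q\propto\hat g+\delta$, where $\delta=\sqrt{k/N}$, and average their weights. By (5), the MSE is at most $12\delta/(N/2)=24k^{1/2}N^{-3/2}$.

For both lower bounds, partition $\mathbb R$ into one interval of probability $1/2$ and $km$ intervals of probability $1/(2km)$. Use their indicators as $\psi_0$ and $\psi_{b,i}$ in Lemma 10. A shattered set contains no point of the first interval and at most one point of each block. One point from each block is shattered, so $d=k$. Now apply (12) and (13) with $\omega=1$.

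It remains to prove the classification in Theorem 6. The argument for $d=\infty$ in Appendix A.5 applies to every estimator. For $s=\infty$, use the construction there with (13) in place of (12). If $d,s<\infty$, Proposition 9(b) gives $\operatorname{Var}[w_n]\le C/n$. The coefficients $\lambda_n=2n/(N(N+1))$ then give an MSE of at most $2C/(N(N+1))$. ■

### A.7. Proof of Theorem 5

**Proof** *The family.* We choose integers $u_j\ge2$ recursively, writing
$$
m_j=2u_j^2,\qquad c_j=\frac{2^{-j-2}}{m_1\cdots m_{j-1}},\qquad N_j=\frac{u_j^3}{c_j}.
$$
Since $c_j$ depends only on earlier choices, we can take $u_j$ large enough that $\eta_{N_j}\le c_j^{2/3}/j$. The $N_j$ are integers tending to infinity.

Take disjoint intervals $I_0,I_1,\dots$ with $P(I_j)=2^{-j-1}$. For $j\ge1$, divide $I_j$ into equally likely intervals $D_\sigma$, indexed by the words $\sigma\in\prod_{l\le j}\{1,\dots,m_l\}$. Each has probability $c_j/u_j^2$. For $\theta$ in the compact metrizable space $\Theta=\prod_{j\ge1}\{1,\dots,m_j\}$, set
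$$
A_\theta=I_0\cup\bigcup_{j\ge1}D_{\theta_1\cdots\theta_j}.
$$

Points outside the sets $D_\sigma$ have the same membership for every $\theta$. Consider $x\in D_\sigma$ and $x'\in D_{\sigma'}$. If $\sigma$ is a prefix of $\sigma'$, then $x'\in A_\theta$ implies $x\in A_\theta$. If neither word is a prefix of the other, no $A_\theta$ contains both points. No pair is therefore shattered, and the VC dimension is one.

*Hard targets are dense.* Fix the samplers and let $e_N(\theta)$ be the MSE for $A_\theta$. Fix any word $\sigma$ of length $j-1$. The $m_j$ parameters $(\sigma,i,1,1,\dots)$ give events with a common part and disjoint remainders of equal probability. Lemma 10 applies with $k=1$, $\zeta\ge1/2$ and $\varepsilon\ge c_j/u_j^2$. One of these parameters thus satisfies
$$
e_{N_j}(\theta)\ge\frac{u_j^2}{16N_j^2}=\frac{c_j^{2/3}}{16}N_j^{-4/3}\ge\frac j{16}\,\eta_{N_j}N_j^{-4/3}. \tag{15}
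$$

*One target is hard infinitely often.* Each $e_N$ is lower semicontinuous. To see this, generate all runs from the same random numbers. Membership of any given point in $A_\theta$ depends on finitely many coordinates of $\theta$. If $\theta^{(l)}\to\theta$, the first $N$ steps under $\theta^{(l)}$ therefore coincide with those under $\theta$ for all large $l$, for each realization. Fatou's lemma gives $e_N(\theta)\le\liminf_l e_N(\theta^{(l)})$.

It follows that the sets
$$
O_l=\bigcup_{j\ge l}\Big\{\theta:\ e_{N_j}(\theta)>\tfrac j{32}\,\eta_{N_j}N_j^{-4/3}\Big\}
$$
are open. By (15), they are dense. Baire's theorem gives a point in all of them, and this point has the stated property. ■
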